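\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cut}{\operatorname{cut}}

\begin{document}

\begin{center}
\large{\bf Approximating the Global Minimum of Nonconvex Support Vector Machines in $p$-norm Reproducing Kernel Banach Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
We study global minimization for the support vector machine in the $p$-norm reproducing kernel Banach space, $1\le p<\infty$, with a fixed regularization parameter and uniformly bounded features. The loss function satisfies a one-sided Lipschitz condition, which allows the ramp loss and the $0$-$1$ margin loss. Put $\theta=2-2/p$ for $p\le2$ and $\theta=p-1$ for $p\ge2$, so that $\theta=1/m$ when $p=\frac{2m}{2m-1}$. For $p>1$, some function with $O(\eps^{-\theta})$ support vectors comes within $\eps$ of the global minimum, whatever the sample size $N$ and the dimension. If the parameters are rational and the features and the loss are efficiently computable, accuracy $\eps$ is reached in time $(N/\eps)^{O(\eps^{-\theta})}$ times a polynomial in the input length. For $p=1$ this is polynomial time. For $p>1$ and a small fixed regularization parameter, the Gaussian kernel in growing dimension shows that $\theta$ cannot be lowered. This holds unconditionally for the number of support vectors, and under the Exponential Time Hypothesis for the running time.

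\medskip\hrule

\section{Introduction}\label{sec:1}

A support vector machine (SVM) is defined by a global minimizer of a regularized empirical risk. Xu and Ye \cite{XY} developed this model in the $p$-norm reproducing kernel Banach spaces (RKBS). For $p=\frac{2m}{2m-1}$ it becomes a finite problem involving a tensor of order $2m$ (see also \cite{SRS}), and $m=1$ gives the reproducing kernel Hilbert space (RKHS). Extending \cite{MY}, Mo, Wei and Ye \cite{MWY} gave a splitting method for these exponents with nonconvex loss functions. Under subanalyticity and further assumptions it converges to a stationary point. They look for the global minimizer by random restarts, and they close with the problem of solving the SVM for all $1\le p<\infty$.

We determine the worst-case cost of approximating the \emph{global} minimum, as a function of the accuracy $\eps$, in this whole range. The answer is governed by
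\begin{equation}\label{1.1}
\theta=\theta(p):=\begin{cases}2-2/p,&1\le p\le2,\\ p-1,&2\le p<\infty,\end{cases}
\qquad\text{so that}\quad\theta\Big(\frac{2m}{2m-1}\Big)=\frac1m .
\end{equation}
The regularization parameter $\lambda$ is fixed. The features are bounded, which for $p\le2$ only means that the kernel is bounded. The loss is lower semi-continuous and satisfies a one-sided Lipschitz condition (Assumption \ref{A:loss}). Statements about running time also require rational $p,\lambda$ and computable features and loss (Assumption \ref{A:comp}).

First, for $p>1$, accuracy $\eps$ needs only $O(\eps^{-\theta})$ support vectors (Theorem \ref{T:sparse}). Next, accuracy $\eps$ can be reached in time $(N/\eps)^{O(\eps^{-\theta})}$, up to a polynomial factor (Theorem \ref{T:alg}). Finally, for the Gaussian kernel in growing dimension, $p>1$ and $\lambda\le1/(10p)$, the first bound is attained (Theorem \ref{T:sv}), and the exponent in the second is optimal under the Exponential Time Hypothesis (Theorem \ref{T:eth}). In this sense, raising the order of the tensor makes nonconvex training strictly easier. Up to logarithms, the logarithm of the running time is $\eps^{-1}$ in the RKHS, $\eps^{-1/2}$ for $p=\frac43$ and $\eps^{-1/3}$ for $p=\frac65$.

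For $p=2$ the upper bounds follow from known ideas: $O(1/\eps)$ is the classical coreset size \cite{Cl}, and enumeration of small subsamples for margin losses goes back to Ben-David and Simon \cite{BS}. For $1<p\le2$, Diakonikolas, Kane and Manurangsi \cite{DKM} approximately minimize the margin error in time exponential in $\nu^{-2}$, where $\nu$ is the relative slack in the margin. They bound the features only in the dual norm, and their power of $\nu$ does not depend on $p$. Our gain for $p<2$ comes from the boundedness of the kernel.

The main tool is a greedy interpolation estimate of order $k^{-m}$ with $k$ nodes (Lemma \ref{L:greedy}). Controlling greedy errors by determinants or volumes is an idea we take from DeVore, Petrova and Wojtaszczyk \cite{DPW} and Li and Siegel \cite{LS}; see \cite{WSH} for kernel interpolation and \cite{CGA} for recent results in $L_p$. Their rates beyond the classical ones come from the decay of widths or entropy numbers. We assume no such decay. It is supplied instead by the curvature of the $p$-norm near a minimizer of the SVM.

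Section \ref{sec:2} contains the setting and the sparse representer theorem. Section \ref{sec:3} describes the algorithm, and Section \ref{sec:4} analyzes it. Section \ref{sec:5} constructs the examples that prove optimality.

\section{Support Vector Machines in $p$-norm Reproducing Kernel Banach Space}\label{sec:2}

Throughout, $1\le p<\infty$ and $\frac1p+\frac1q=1$. For $1<p\le2$ we put $m:=q/2$, so that $p=\frac{2m}{2m-1}$. The number $m\ge1$ need not be an integer.

\subsection{$p$-norm Reproducing Kernel Banach Space}

Let $\phi=(\phi_n)_n$ be a countable family of real functions on a set $X$, with kernel $K(x,x')=\sum_n\phi_n(x)\phi_n(x')$. The space $\mathcal B^p_K(X)$ consists of the functions $f_w=\langle w,\phi(\cdot)\rangle$, $w\in l^p$, with $\|f_w\|=\|w\|_p$. We always regard a function as given together with its coefficients, so linear independence of the $\phi_n$ will not be needed.

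\begin{assumption}\label{A:feat}
$\|\phi(x)\|_r\le\kappa$ for all $x\in X$, where $r:=\min\{2,q\}$.
\end{assumption}

For $p\le2$ this says that $K(x,x)\le\kappa^2$. In every case $|f(x)|\le\kappa\|f\|$. Our main example is the Gaussian kernel $e^{-\|x-x'\|_2^2/2}$ on $\R^d$, with the expansion used in \cite{MWY}:
\begin{equation}\label{2.1}
\phi_{\boldsymbol n}(x)=\prod_{j=1}^d e^{-x_j^2/2}\frac{x_j^{n_j}}{\sqrt{n_j!}},\qquad \boldsymbol n\in\{0,1,2,\dots\}^d .
\end{equation}
Here $\|\phi(x)\|_2=1$. If $\|x\|_1\le A$, then also $\|\phi(x)\|_1\le\prod_j(1+C_A|x_j|)\le e^{AC_A}$, where $C_A$ depends only on $A$. Thus $\kappa$ is independent of $d$, on all of $\R^d$ when $p\le2$ and on $\{\|x\|_1\le A\}$ when $p>2$.

\subsection{Support Vector Machines and Loss Functions}

Given data $(x_1,y_1),\dots,(x_N,y_N)\in X\times Y$, a loss $L:X\times Y\times\R\to[0,\infty)$ and $\lambda>0$, write $L_i=L(x_i,y_i,\cdot)$. The problem is
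\begin{equation}\label{2.2}
\T_*:=\inf_{f\in\mathcal B^p_K(X)}\T(f),\qquad \T(f):=\frac1N\sum_{i=1}^NL_i(f(x_i))+\lambda\|f\|^p .
\end{equation}
We call $f$ an \emph{$\eps$-minimizer} if $\T(f)\le\T_*+\eps$, and we put $|f|_N:=\max_i|f(x_i)|$.

\begin{assumption}\label{A:loss}
The loss $L$ is lower semi-continuous in its last variable. For every $B'>0$ it is bounded on $X\times Y\times[-B',B']$, and there are $G,\delta_0>0$ and an integer $a\ge0$ such that, for all $x$ and $y$,
\begin{equation}\label{2.3}
L\big(x,y,(1+a\delta)t'\big)\le L(x,y,t)+G\delta\qquad\text{if }|t|\le B',\ |t'-t|\le\delta\le\delta_0 .
\end{equation}
\end{assumption}

Losses that are locally Lipschitz, uniformly in $(x,y)$, satisfy \eqref{2.3} with $a=0$. This covers the ramp loss and all four losses tested in \cite{MWY}.

Jumps are also allowed. Let $Y=\{\pm1\}$ and $L=\ell(yt)$, where $\ell$ is nonincreasing, lower semi-continuous, and Lipschitz on bounded subsets of $(-\infty,t_0]$ for some $t_0>0$. Take $a\ge4/t_0$. If $yt\ge t_0/2$ and $\delta\le t_0/4$, then $(1+a\delta)yt'\ge yt$, so \eqref{2.3} follows from monotonicity. If $yt<t_0/2$ and $\delta$ is small, it follows from the Lipschitz property. An example is the $0$-$1$ margin loss $\mathbf 1\{yt<1\}$.

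Replacing $\phi$ by $\phi/\kappa$ and $\lambda$ by $\lambda\kappa^{-p}$ does not change \eqref{2.2}. \emph{Until the end of Section \ref{sec:4}, Assumptions \ref{A:feat} and \ref{A:loss} are in force with $\kappa=1$.} Fix a positive integer $B$ with $\lambda B^p\ge\sup_{x,y}L(x,y,0)$, let $G,\delta_0,a$ correspond to $B'=2B+6$, and set
\[
R:=\frac G{p\lambda}+aB^p .
\]
In Sections \ref{sec:2}--\ref{sec:4}, constants $C$ and $O(\cdot)$ may depend on $p,\lambda,L$, but not on $N$, the dimension, the data or the accuracy.

\subsection{Duality Mapping and Tensor}

Let $h(w):=\|w\|_p^p/p$. For $p>1$, let $h^*(g):=\|g\|_q^q/q$. The duality mapping $\Psi=\nabla h:l^p\to l^q$ has the inverse $J(g)=(\operatorname{sgn}(g_n)|g_n|^{q-1})_n$, and $\|J(g)\|_p^p=\|g\|_q^q$. We shall use the standard estimates
\begin{equation}\label{2.4}
\|J(g)-J(g')\|_p\le\begin{cases}C(\|g\|_q+\|g'\|_q)^{q-2}\|g-g'\|_q,&q\ge2,\\ C\|g-g'\|_q^{q-1},&q<2.\end{cases}
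\end{equation}
With $g=\Psi(w)$, the Bregman distance is
\begin{equation}\label{2.5}
D(v,w):=h(v)-h(w)-\langle v-w,g\rangle=\sum_n\Big(\frac{|v_n|^p}p+\frac{|g_n|^q}q-v_ng_n\Big).
\end{equation}
Every term of this sum is nonnegative by Young's inequality.

For $\boldsymbol c\in\R^N$, let $s_{\boldsymbol c}$ be the function with coefficients $J(\sum_ic_i\phi(x_i))$. Its \emph{support vectors} are the $x_i$ with $c_i\ne0$. A positive multiple of $s_{\boldsymbol c}$ is again of this form, with the same support vectors. If $m$ is an integer, then in the notation of \cite{MWY},
\[
s_{\boldsymbol c}(x_i)=(\mathcal A_K^{2m}\boldsymbol c^{2m-1})_i,\qquad\|s_{\boldsymbol c}\|^p=\mathcal A_K^{2m}\boldsymbol c^{2m},
\]
where the tensor $\mathcal A^{2m}_K$ has the $N^{2m}$ entries $\sum_n\phi_n(x_{i_1})\cdots\phi_n(x_{i_{2m}})$.

\subsection{Sparse Representer Theorem}

\begin{theorem}\label{T:sparse}
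Let $1<p<\infty$ and $0<\eps\le1$. Problem \eqref{2.2} has an $\eps$-minimizer $s_{\boldsymbol c}$ with at most $C\eps^{-\theta}$ support vectors. If $p=\frac{2m}{2m-1}\le2$ and $L$ is $G$-Lipschitz in its last variable, the number of support vectors can be taken to be at most
\[
256\,m^3\Big(\frac G\lambda\Big)^2\Big(\frac\lambda\eps\Big)^{1/m}.
\]
\end{theorem}

For integer $m$, a principal subtensor of $\mathcal A_K^{2m}$ with $O(\eps^{-2})$ entries therefore carries an $\eps$-minimizer. The constant depends on $m$, but the power of $\eps$ does not.

The proof has two parts. We first bound the representer coefficients of a minimizer in $l^1$. We then show that any function with such coefficients is recovered from few of its values.

\begin{lemma}\label{L:rep}
For $1\le p<\infty$, problem \eqref{2.2} has a minimizer $f_*=f_{w_*}$. It satisfies $\|f_*\|\le B$, and $\sum_ic_i\phi(x_i)\in\partial h(w_*)$ for some $\boldsymbol c$ with $\|\boldsymbol c\|_1\le R$. In particular, $f_*=s_{\boldsymbol c}$ if $p>1$.
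\end{lemma}

\begin{proof}
If $\T(f)\le\T(0)$, then $\|f\|\le B$. This ball is weak* compact and $\T$ is weak* lower semi-continuous (for $p=1$, note that $\phi(x)\in c_0$). Hence a minimizer exists.

Let $v\in l^p$, let $t>0$ be small, and put $\delta=t|f_v|_N$. Comparing $f_*$ with $(1+a\delta)(f_*+tf_v)$ and using \eqref{2.3}, we get
\[
p\lambda h(w_*)\le G\delta+p\lambda(1+a\delta)^ph(w_*+tv).
\]
Equality holds at $t=0$. Taking the right derivative there gives $h'(w_*;v)+R|f_v|_N\ge0$. So $v=0$ minimizes the continuous convex function $h(w_*+v)+R|f_v|_N$. The subdifferential of $v\mapsto|f_v|_N$ at $0$ is $\{\sum_ic_i\phi(x_i):\|\boldsymbol c\|_1\le1\}$, and the sum rule finishes the proof.
\end{proof}

\begin{lemma}\label{L:greedy}
Let $1<p<\infty$, $\{x_1,\dots,x_N\}\subseteq Z\subseteq X$, and $f=s_{\boldsymbol c}$. For every $\delta>0$ there is a set of at most $C_p(\|\boldsymbol c\|_1^{q-1}/\delta)^\theta$ points of $Z$ such that the minimal norm interpolant $s$ of $f$ on this set satisfies $\sup_Z|f-s|\le\delta$. One can take $C_p=256m^3$ for $p\le2$ and $C_p=p\,2^{2p-1}$ for $p>2$.
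\end{lemma}

\begin{proof}
By homogeneity, assume $\|\boldsymbol c\|_1=1$. Put $g=\sum_ic_i\phi(x_i)$ and $w=J(g)$. Then $\|g\|_q\le\|g\|_r\le1$ and $|f|\le1$, so we may assume $\delta<1$.

We choose nodes $z_1,z_2,\dots$ in $Z$. Let $s_j=f_{w_j}$ be the minimal norm interpolant of $f$ at $z_1,\dots,z_j$, with $s_0=0$, and let $g_j=\Psi(w_j)$. By minimality, $g_j\in\operatorname{span}\{\phi(z_1),\dots,\phi(z_j)\}$. Consequently,
\begin{equation}\label{2.6}
D(v,w_j)=h(v)-h(w_j)\qquad\text{whenever }f_v=f\text{ at }z_1,\dots,z_j .
\end{equation}

The nodes are chosen in stages $E=1,\frac12,\frac14,\dots$. Stage $E$ begins at an index $j_0$ with $\sup_Z|f-s_{j_0}|\le E$. As long as some $z\in Z$ has $|f(z)-s_j(z)|>E/2$, we take it as $z_{j+1}$. Suppose that $k\ge1$ steps have been made in this stage. We shall bound $k$.

By convexity,
\[
h(w)-h(w_{j_0})\le\langle w-w_{j_0},g\rangle=\sum_ic_i(f-s_{j_0})(x_i)\le E .
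\]
Since $h(w_j)$ is nondecreasing and at most $h(w)$, identity \eqref{2.6} yields
\begin{equation}\label{2.7}
D(w,w_j)\le E\quad(j\ge j_0),\qquad\sum_{j=j_0+1}^{j_0+k}D(w_j,w_{j-1})\le E .
\end{equation}

(I) Let $p\le2$. We first show that a single diagonal quadratic form controls the whole stage. Fix $j\ge j_0$ and $n$, and write $t=|g_{j,n}|$. Keeping one term of \eqref{2.5} in the first inequality of \eqref{2.7} gives $t^q/q\le E+t|g_n|^{q-1}$. Hence $t^q\le2qE$ or $t^{q-1}\le2q|g_n|^{q-1}$. In both cases,
\begin{equation}\label{2.8}
|w_{j,n}|^{2-p}=t^{q-2}\le W_n:=4m\big(g_n^2+E^{1/m}\big)^{m-1},
\end{equation}
with the convention $0^0=1$. The second derivative of $|\cdot|^p/p$ is therefore at least $(p-1)/W_n$ between any two of the numbers $w_{j,n}$, $j\ge j_0$. Define
\[
u_{j,n}:=W_n^{-1/2}(w_{j_0+j,n}-w_{j_0+j-1,n}),\qquad 1\le j\le k .
\]
Taylor's formula and \eqref{2.7} give
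\begin{equation}\label{2.9}
\sum_{j=1}^k\|u_j\|_2^2\le\frac{2E}{p-1}\le4mE .
\end{equation}

Now consider the $k\times k$ matrix
\[
M_{ij}:=(s_{j_0+j}-s_{j_0+j-1})(z_{j_0+i})=\sum_n\phi_n(z_{j_0+i})\,W_n^{1/2}\,u_{j,n}.
\]
Its entries vanish for $i<j$, and its diagonal entries exceed $E/2$ in modulus. Expand $\det M$ by the Cauchy--Binet formula over the $k$-element sets $I$ of feature indices. (Truncate the series and pass to the limit.) The Cauchy--Schwarz and Hadamard inequalities give
\[
(E/2)^{2k}\le(\det M)^2\le\Big(\sup_{|I|=k}\prod_{n\in I}W_n\Big)\prod_{i=1}^k\|\phi(z_{j_0+i})\|_2^2\prod_{j=1}^k\|u_j\|_2^2 .
\]
The middle product is at most $1$. We apply the inequality of arithmetic and geometric means to the first product, using $\|g\|_2\le1$, and to the last, using \eqref{2.9}. Taking $k$-th roots,
\[
\frac{E^2}4\le4m\Big(\frac1k+E^{1/m}\Big)^{m-1}\frac{4mE}k .
\]
With $\sigma=kE^{1/m}$, this reads $\sigma\le64m^2(1+1/\sigma)^{m-1}$. If $\sigma\ge2m$, the last factor is less than $2$. Thus $k\le128m^2E^{-1/m}$ in any case, and the stage terminates.

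Only the stages with $E>\delta$ are needed. Since $1-2^{-1/m}\ge1/(2m)$, they use at most $256m^3\delta^{-1/m}$ nodes in total.

(II) Let $p>2$. Uniform convexity gives $D(v,v')\ge2^{2-p}\|v-v'\|_p^p/p$, and each step of the stage has $\|w_j-w_{j-1}\|_p>E/2$. By \eqref{2.7}, $k\le p\,2^{2p-2}E^{1-p}$. Summing over the stages with $E>\delta$ gives the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:sparse}]
Apply Lemma \ref{L:greedy} to $f_*$ with $Z=\{x_1,\dots,x_N\}$. The interpolant $s$ has at most $C_p(R^{q-1}/\delta)^\theta$ support vectors, and it satisfies $\|s\|\le\|f_*\|$ and $|s-f_*|_N\le\delta$. For $\delta\le\delta_0$, inequality \eqref{2.3} gives
\[
\T\big((1+a\delta)s\big)\le\T_*+G\delta+\lambda B^p\big((1+a\delta)^p-1\big).
\]
It suffices to take $\delta=\eps/C$. For a $G$-Lipschitz loss, take $a=0$ and $\delta=\eps/G$, and use $R\le G/\lambda$.
\end{proof}

\section{Global Method for Support Vector Machines in $p$-norm Reproducing Kernel Banach Space}\label{sec:3}

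The interpolant above depends on the unknown minimizer. We therefore search a finite list of sparse functions. For $0<\delta\le\frac12$ and a constant $C_0$ given by Lemma \ref{L:list} below, put
\[
k:=\lceil C_0\delta^{-\theta}\rceil,\qquad Q:=\lceil\delta^{-C_0}\rceil .
\]
A \emph{grid vector} has at most $k$ nonzero entries, all in $Q^{-1}\mathbb Z\cap[-Q,Q]$.

For $p>1$, the list $\mathcal C_\delta$ consists of the functions $s_{\boldsymbol b}$ with $\boldsymbol b\in\R^N$ a grid vector. For $p=1$, it consists of the functions $f_w$ with $w$ a grid vector supported in a set $\Gamma$ such that
\begin{equation}\label{3.1}
\Gamma\supseteq\{n:\max_i|\phi_n(x_i)|\ge1/R\},\qquad|\Gamma|\le4NR^2 .
\end{equation}
In both cases the list has at most $(N/\delta)^{C\delta^{-\theta}}$ members, and it does not depend on the labels.

Function values are computed only approximately, while $L$ may jump. The dilation factor $\rho$ in the algorithm compensates for this.

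\begin{algorithm}[H]
\caption{Global method for problem \eqref{2.2}}\label{alg}
\textbf{Input:} the data and a small rational $\delta>0$. Put $\rho:=1+2a\delta$.

\textbf{For} each $s\in\mathcal C_\delta$:
\begin{enumerate}[(1)]
\item Compute rationals $t_1,\dots,t_N,\nu$ with $|t_i-s(x_i)|\le\delta$ and $\big|\nu-\|s\|^p\big|\le\delta$.
\item If $\nu>B^p+1$, discard $s$.
\item Otherwise compute a number $V(s)$ within $\delta$ of $\frac1N\sum_iL_i(\rho t_i)+\lambda\nu$.
\end{enumerate}
\textbf{Output:} the function $\rho^2s$ and the number $V(s)$, for a retained $s$ with least $V(s)$.
\end{algorithm}

\section{Complexity Analysis}\label{sec:4}

\subsection{Assumptions}

Time is measured in bit operations. The data are rational, and $\mathsf S$ denotes their total length.

\begin{assumption}\label{A:comp}
The numbers $p$ and $\lambda$ are rational. For rational $x,x',y,t$ and $\tau>0$, the following can be computed in time polynomial in their length and in $1/\tau$:
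\begin{enumerate}[(i)]
\item $L(x,y,t)$, within $\tau$;
\item if $p=2$, the value $K(x,x')$, within $\tau$;
\item if $p\ne2$, a finitely supported rational vector within $\tau$ of $\phi(x)$ in $l^q$.
\end{enumerate}
\end{assumption}

Constants in running times may depend on these polynomials.

The Gaussian features \eqref{2.1} satisfy (ii) and (iii) uniformly in $d$, on $[-A,A]^d$ for $p\le2$ and on $\{\|x\|_1\le A\}$ for $p>2$, where $A$ is fixed. Condition (ii) is clear. For (iii), observe that for each $j$ the squares of the $j$-th factor in \eqref{2.1} sum to $1$ over $n_j$. If $|\phi_{\boldsymbol n}(x)|\ge\tau$, then all partial products have modulus at least $\tau$, and each $n_j$ is $O_A(\log(2/\tau))$. At most $4\tau^{-2}$ prefixes of a given length have a partial product of modulus at least $\tau/2$. Extending prefixes one coordinate at a time thus lists all such $\boldsymbol n$ in polynomial time. The omitted part of $\phi(x)$ has $l^q$-norm at most $\tau^{1-2/q}$ if $q>2$, and at most $\tau^{1-1/q}\|\phi(x)\|_1^{1/q}$ if $q<2$. For the min kernel of \cite{MWY} in fixed dimension, truncating the sine series gives (iii).

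\subsection{Accuracy and Running Time}

\begin{theorem}\label{T:alg}
Let $1\le p<\infty$, and suppose that Assumptions \ref{A:feat}, \ref{A:loss} and \ref{A:comp} hold. For $0<\eps\le\frac12$, Algorithm \ref{alg} with a suitable $\delta$ of order $\eps$ returns an $\eps$-minimizer of \eqref{2.2} and a number within $\eps$ of $\T_*$. Its running time is at most
\[
(N/\eps)^{C\eps^{-\theta}}\,\mathsf S^{C}.
\]
In particular, for $p=1$ the time is polynomial in $\mathsf S$ and $1/\eps$.
\end{theorem}

The coefficients of the interpolant in Lemma \ref{L:greedy} may be very large, so they cannot be rounded directly. We avoid this by giving every data point a small feature of its own, a device familiar from the analysis of the perceptron \cite{FS}.

\begin{lemma}\label{L:list}
If $C_0$ is large enough, then for every $0<\delta\le\frac12$ some $s\in\mathcal C_\delta$ satisfies $|s-f_*|_N\le\delta$ and $\|s\|^p\le\|f_*\|^p+\delta$.
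\end{lemma}

\begin{proof}
Let $\boldsymbol c$ be as in Lemma \ref{L:rep}, and put $g=\sum_ic_i\phi(x_i)$.

(I) Let $p=1$. On the support of $w_*$ we have $1=|g_n|\le R\max_i|\phi_n(x_i)|$. This support therefore lies in $\Gamma$. Since $\|g\|_2\le R$, it has at most $R^2$ elements. Rounding $w_*$ towards zero gives the required grid vector.

(II) Let $p>1$ and $0<\tau\le1$. On the set $\{1,\dots,N\}$, consider the features $\tilde\phi(i)=\frac12(\phi(x_i),\tau e_i)$, where $e_i$ is the $i$-th unit vector of $\R^N$. They satisfy $\|\tilde\phi(i)\|_r\le1$. The vector $2\boldsymbol c$ defines the coefficient sequence $\tilde w=(w_*,J(\tau\boldsymbol c))$, and $\|\tilde w\|_p\le(2R)^{q-1}$.

Lemma \ref{L:greedy} yields $\boldsymbol b\in\R^N$, with at most $C\tau^{-\theta}$ nonzero entries, such that $\tilde w'=\big(J(\sum_ib_i\phi(x_i)),J(\tau\boldsymbol b)\big)$ satisfies
\[
\|\tilde w'\|_p\le\|\tilde w\|_p,\qquad\max_i|\langle\tilde w-\tilde w',\tilde\phi(i)\rangle|\le\tau .
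\]
The first inequality gives $\|\boldsymbol b\|_\infty\le2R/\tau$ and $\|s_{\boldsymbol b}\|^p\le\|f_*\|^p+\tau R^q$. Together with the second, it gives $|s_{\boldsymbol b}-f_*|_N\le2\tau+2\tau(2R)^{q-1}$. For $\tau=\delta/C$, both errors are at most $\delta/2$.

Rounding $\boldsymbol b$ towards zero to multiples of $1/Q$ moves $\sum_ib_i\phi(x_i)$ by at most $C\delta^{-\theta}/Q$ in $l^q$. If $C_0$ is large, the result is a grid vector, and by \eqref{2.4} each error grows by at most $\delta/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:alg}]
Let $\delta$ be so small that $2\delta\le\min\{1,\delta_0\}$ and $\rho\le2$. The function $s$ of Lemma \ref{L:list} is retained, and its numbers $t_i$ satisfy $|t_i-f_*(x_i)|\le2\delta$. By \eqref{2.3}, $L_i(\rho t_i)\le L_i(f_*(x_i))+2G\delta$. Hence
\begin{equation}\label{4.1}
\min V\le\T_*+O(\delta).
\end{equation}
Conversely, every retained $s$ has $\|s\|\le B+2$. Thus $|\rho t_i|\le2B+6$ and $|\rho s(x_i)-\rho t_i|\le2\delta$. By \eqref{2.3} again, $L_i(\rho^2s(x_i))\le L_i(\rho t_i)+2G\delta$. Hence
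\begin{equation}\label{4.2}
\T_*\le\T(\rho^2s)\le V(s)+O(\delta).
\end{equation}
Inequalities \eqref{4.1} and \eqref{4.2} give both accuracy claims.

Grid vectors have $l^1$-norm at most $kQ\le\delta^{-C}$. By \eqref{2.4}, or directly if $p=1$, step (1) needs the features or kernel values only to accuracy $\delta^{C}$. Each member of the list therefore costs time polynomial in $\mathsf S$ and $1/\delta$.

For $p=1$ we must also find $\Gamma$. Enlarge $R$ to a rational number, approximate each $\phi(x_i)$ within $1/(4R)$, and keep the indices at which some approximation has modulus at least $3/(4R)$. Each such index has $\max_i|\phi_n(x_i)|\ge1/(2R)$, so \eqref{3.1} holds. The bound on the length of the list now gives the running time.
\end{proof}

Randomization removes $N$ from the exponential factor.

\begin{corollary}
Under the hypotheses of Theorem \ref{T:alg}, with $p>1$, an $\eps$-minimizer can be found with probability at least $0.9$ in time $\exp\big(C\eps^{-\theta}\log(1/\eps)\big)\,\mathsf S^C$.
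\end{corollary}

\begin{proof}
Run Algorithm \ref{alg} on $N'=\lceil C_1\eps^{-\theta-3}\rceil$ independent uniform draws from the data, and let $\T'$ be their objective function. Fix a grid vector $\boldsymbol b\in\R^{N'}$ and condition on the at most $k$ draws in its support. This determines $s_{\boldsymbol b}$. If $\|s_{\boldsymbol b}\|\le B+2$, the losses of $\rho^2s_{\boldsymbol b}$ are bounded by a constant. Hoeffding's inequality for the other draws shows that $|\T'-\T|\le\eps/2+Ck/N'\le\eps$ at $\rho^2s_{\boldsymbol b}$, except with probability $2e^{-N'\eps^2/C}$. The same holds at $f_*$.

There are at most $(N'/\eps)^{C\eps^{-\theta}}$ grid vectors. For large $C_1$, all these estimates hold together with probability at least $0.9$. The output is then a $3\eps$-minimizer of $\T$, and we replace $\eps$ by $\eps/3$.
\end{proof}

\begin{remark}
Lower semi-continuity alone does not suffice for Theorem \ref{T:alg} unless $\mathrm P=\mathrm{NP}$. Take $\phi(x)=x$ with $\|x\|_1\le1$, and $L=\mathbf 1\{t\ne y\}$. Given a rational linear system, normalize its rows and multiply its right-hand side by an exponentially small number. Every solvable subsystem then has a solution of negligible norm, so $\T_*$ is within $0.01$ of the least fraction of violated equations. It is NP-hard to distinguish whether this fraction is at most $0.1$ or at least $0.9$ \cite{GR}.
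\end{remark}

\section{Extremal Examples}\label{sec:5}

In this section $1<p<\infty$, $0<\lambda\le1/(10p)$, and $\phi$ is the unscaled Gaussian family \eqref{2.1}. All inputs will satisfy $\|x\|_2\le1$, and also $\|x\|_1\le1$ when $p>2$. Thus the upper bounds above apply to them with constants independent of $d$.

Both examples use one construction. Fix an integer $\Delta\ge1$ and a small rational $\eta>0$. Here $O(\cdot)$ depends only on $p,\lambda,\Delta$. Let $\Xi\subseteq\{0,\pm1\}^d$ consist of all coordinate permutations of a vector with at most $2\Delta$ nonzero entries. For $\xi\in\Xi$ put
\[
x_\xi:=\eta\big(\xi+\chi\,(1,\dots,1)\big),\qquad\chi:=\begin{cases}d^{-1/2},&p\le2,\\0,&p>2.\end{cases}
\]
For $p\le2$, the shift produces $d$ dual coefficients of order $d^{-1/2}$. This is the extremal situation in the proof of Lemma \ref{L:greedy}.

The constant feature has the same value $\omega=1-O(\eta^2)$ at all $x_\xi$, and $\|\phi(x_\xi)\|_q\le1+O(\eta)$. Let $\bar\phi$ be the average of $\phi(x_\xi)$ over $\Xi$, and define
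\[
\mu:=\|\bar\phi\|_q^{-p},\qquad g_0:=\mu\bar\phi,\qquad w_0:=J(g_0),\qquad f_0:=f_{w_0}.
\]
We have $\omega\le\|\bar\phi\|_q\le1+O(\eta)$ and $\langle w_0,\bar\phi\rangle=1$. Moreover, $f_0$ is invariant under coordinate permutations. Therefore
\begin{equation}\label{5.1}
f_0(x_\xi)=1\quad(\xi\in\Xi),\qquad\|w_0\|_p^p=\|g_0\|_q^q=\mu=1+O(\eta).
\end{equation}
We take $\eta$ so small that $\frac12\le\mu\le2$, $\omega\ge\frac12$ and $\|\phi(x_\xi)\|_q\le\frac54$.

\subsection{Examples Requiring Many Support Vectors}

\begin{theorem}\label{T:sv}
Let $1<p<\infty$ and $0<\lambda\le1/(10p)$. There is $c_1>0$ with the following property. For every sufficiently small $\eps$ there are data, in a dimension depending on $\eps$, for which every $\eps$-minimizer $s_{\boldsymbol b}$ of \eqref{2.2} with Gaussian features and hinge loss has at least $c_1\eps^{-\theta}$ support vectors.
\end{theorem}

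\begin{proof}
Take $\Xi=\{e_1,\dots,e_d\}$ and the data $(x_\xi,+1)$, $\xi\in\Xi$. Since $p\lambda\mu\le1$, we have $\max\{0,1-t\}\ge p\lambda\mu(1-t)$. By \eqref{2.5} and \eqref{5.1},
\begin{equation}\label{5.2}
\T(f_w)\ge p\lambda\big(\mu-\langle w,g_0\rangle+h(w)\big)=\T(f_0)+p\lambda D(w,w_0).
\end{equation}
Let $g=\sum_jb_j\phi(x_{e_j})$ and $w=J(g)$, where $\boldsymbol b$ has at most $d/2$ nonzero entries. We claim that $D(w,w_0)\ge c_2d^{-1/\theta}$, with $c_2>0$ independent of $d$ and $\boldsymbol b$. Below, the index $e_j$ refers to the $j$-th feature of degree one.

If $p>2$, then $g_{0,e_j}=\mu\omega\eta/d$ for all $j$, while $w_{e_j}=0$ for at least $d/2$ indices $j$. These terms of \eqref{2.5} contribute at least $\frac d{2q}(\mu\omega\eta/d)^q$. Since $q-1=1/\theta$, the claim follows.

If $p\le2$, the $n$-th term of $D(w,w_0)$ is at least
\[
c_q|g_{0,n}|^{q-2}(g_n-g_{0,n})^2
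\]
for some $c_q>0$. Indeed, by homogeneity it suffices to consider $|t|^q/p+1/q-\operatorname{sgn}(t)|t|^{q-1}$. This function vanishes only at $t=1$, has second derivative $q-1$ there, and grows at least quadratically.

Put $\Sigma=\sum_jb_j$. The constant coordinates of $g$ and $g_0$ are $\omega\Sigma$ and $\omega\mu$. If $\Sigma<\frac14$, this coordinate alone contributes a positive constant. Otherwise we use that $g_{0,e_j}\ge\eta d^{-1/2}/4$ and $g_{e_j}-g_{0,e_j}=\omega\eta(b_j-b')$, with $b'$ independent of $j$. By the Cauchy--Schwarz inequality on the support of $\boldsymbol b$,
\[
\sum_j(b_j-b')^2\ge\sum_jb_j^2-\frac{\Sigma^2}d\ge\frac{\Sigma^2}d\ge\frac1{16d}.
\]
So $D(w,w_0)\ge c_2d^{-q/2}$, and $q/2=1/\theta$. This proves the claim.

By \eqref{5.2}, it remains to take the largest $d$ with $p\lambda c_2d^{-1/\theta}>\eps$.
\end{proof}

\subsection{Examples Requiring Long Running Time}

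The Exponential Time Hypothesis (ETH) asserts that for some $\alpha>0$, 3-SAT in $n$ variables cannot be solved in time $O(2^{\alpha n})$. We use the following known consequence of quasi-linear probabilistically checkable proofs \cite{Di,MR} and the reductions of \cite{PY}; see \cite[Section 6]{FLP}. Graphs have no loops but may have parallel edges.

\begin{lemma}\label{L:cut}
There are an integer $\Delta$ and a number $\beta>0$ such that approximating the maximum cut of a $\Delta$-regular graph on $n$ vertices within $\beta n$ is NP-hard. Under ETH, it cannot be done in time $2^{O(n^\vartheta)}$ for any $\vartheta<1$.
\end{lemma}

Let $\ell(t)=\min\{2,\max\{0,1-t\}\}$, so that $L=\ell(yt)$ is the ramp loss \cite{Br}.

\begin{theorem}\label{T:eth}
Fix rational numbers $1<p<\infty$ and $0<\lambda\le1/(10p)$. Consider \eqref{2.2} with Gaussian features and ramp loss, the dimension being part of the input. Under ETH, for no $0\le\theta'<\theta(p)$ can $\T_*$ be approximated within $\eps$ in time $(\mathsf S/\eps)^{O(\eps^{-\theta'})}$. If $\mathrm P\ne\mathrm{NP}$, it cannot be approximated within $\eps$ in time polynomial in $\mathsf S$ and $1/\eps$.
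\end{theorem}

The idea is that the positive examples hold $f$ close to the value $1$ on all the points $x_\xi$. The negative examples then sit at the concave corner of their loss. Each must fall on one side of the corner, and the best choice is a nearly maximum cut.

\begin{proof}
Take a $\Delta$-regular graph on $n$ vertices, with maximum cut $\mathrm{mc}$. We assume that $n$ is large in terms of $\eta$, and $o(1)$ refers to $n\to\infty$ with $\eta$ fixed.

\medskip
(I) \emph{The data.} Let $d$ be a perfect square with $\Delta n/\eta\le d\le4\Delta n/\eta$. Let $\Xi$ consist of the vectors in $\{0,\pm1\}^d$ with exactly $\Delta$ entries $+1$ and $\Delta$ entries $-1$. Identify the first $\Delta n$ coordinates with the half-edges of the graph. For a vertex $v$, let $\xi_v\in\Xi$ equal $+1$ on the half-edges at $v$ and $-1$ on their opposite halves, and write $x_v=x_{\xi_v}$. For a vertex set $S$, the vector $\zeta_S=\sum_{v\in S}\xi_v$ has $\cut(S)$ entries $+1$ and $\cut(S)$ entries $-1$. Its other entries are zero.

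Spread the weight $1-\lambda$ evenly over the examples $(x_\xi,+1)$, $\xi\in\Xi$, and the weight $\lambda$ evenly over the examples $(x_v,-1)$. The weights are realized by repetition. The data are rational, and their length is polynomial in $n$. By \eqref{5.1},
\[
\T_0:=\T(f_0)=2\lambda+\lambda\mu .
\]
All coordinates of $g_0$ of degree one equal $\gamma:=\mu\omega\eta\chi$. Put
\[
\tau:=\frac{\omega\eta}{pn},\qquad\Lambda:=\frac{|\gamma+\tau|^q+|\gamma-\tau|^q-2\gamma^q}q .
\]
For $p\le2$ we have $\tau/\gamma=o(1)$, and for $p>2$ we have $\gamma=0$. Hence
\begin{equation}\label{5.3}
\Lambda=\begin{cases}(1+o(1))(q-1)\gamma^{q-2}\tau^2,&p\le2,\\2\tau^q/q,&p>2.\end{cases}
\end{equation}
In both cases, for fixed $\eta$, the number $n\Lambda$ lies between two positive multiples of $n^{-1/\theta}$. We shall prove that
\begin{equation}\label{5.4}
\Big|\frac{\T_0-\T_*}{p\lambda\Lambda}-\mathrm{mc}\Big|\le O(\eta)\,n .
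\end{equation}

(II) \emph{Lower bound for $\T_*$.} Let $f_*=f_{w_*}$ be a minimizer. Since $\T_0\le4\lambda$, we have $\|f_*\|\le4$ and $|f_*(x_\xi)|\le5$. Let $S=\{v:f_*(x_v)<1\}$.

For the negative examples we use $\ell(-t)\ge2+\min\{0,t-1\}$. For the positive examples we use $\ell(t)\ge\alpha(1-t)$, which holds for $|t|\le5$ and $0\le\alpha\le\frac13$. We choose $\alpha$ by
\[
(1-\lambda)\alpha=p\lambda\mu+\lambda|S|/n .
\]
This is admissible, because the right side is at most $3p\lambda\le0.3$ and $1-\lambda\ge0.9$. With
\[
u:=\frac1{pn}\sum_{v\in S}\big(\phi(x_v)-\bar\phi\big),
\]
these two bounds and Young's inequality give
\[
\T_*\ge2\lambda+p\lambda\big(\mu+h(w_*)-\langle w_*,g_0-u\rangle\big)\ge2\lambda+p\lambda\big(\mu-h^*(g_0-u)\big).
\]
By \eqref{5.1}, $h^*(g_0)=\mu/q$ and $\langle w_0,u\rangle=0$. Therefore
\begin{equation}\label{5.5}
\frac{\T_0-\T_*}{p\lambda}\le h^*(g_0-u)-h^*(g_0)+\langle w_0,u\rangle .
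\end{equation}

The right side of \eqref{5.5} is a sum over features, which we split by degree. The constant coordinate of $u$ vanishes. The part of $u$ of degree one is $\tau\zeta_S$, and it contributes exactly $\Lambda\cut(S)\le\Lambda\,\mathrm{mc}$. It remains to show that the features of degree at least two contribute $O(\eta)n\Lambda$. Let $P$ be the projection onto these coordinates.

For each such feature there are indices $j,j'$ with $|\phi_{\boldsymbol n}(x)|\le|x_jx_{j'}|\le(x_j^2+x_{j'}^2)/2$ on $[-1,1]^d$. A given coordinate is nonzero for a fraction $O(1/n)$ of the $\xi\in\Xi$, and for at most two of the $\xi_v$. Also $\chi^2\le1/n$. Hence
\begin{equation}\label{5.6}
\|Pg_0\|_\infty+\|Pu\|_\infty=O(\eta^2/n).
\end{equation}

Let $p>2$. Each $x_\xi$ has only $2\Delta$ nonzero entries, so $\|P\phi(x_\xi)\|_1=O(\eta^2)$. The same bound follows for $\|Pg_0\|_1$ and $\|Pu\|_1$. By \eqref{5.6} and \eqref{5.3}, the contribution is
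\[
O\big(\|Pg_0\|_q^q+\|Pu\|_q^q\big)=O(\eta^{2q}n^{1-q})=O(\eta^q)\,n\Lambda .
\]

Let $p\le2$. For large $n$, the left side of \eqref{5.6} is at most $\gamma$. By Taylor's formula, the contribution is at most $\frac{q-1}2\gamma^{q-2}\|Pu\|_2^2$. From \eqref{2.1},
\[
\langle P\phi(x_\xi),P\phi(x_{\xi'})\rangle=\omega^2(e^z-1-z),\qquad z=\langle x_\xi,x_{\xi'}\rangle=\eta^2\big(\langle\xi,\xi'\rangle+1\big).
\]
This quantity is always $O(\eta^4)$, and it takes one fixed value on all pairs $\xi,\xi'$ with disjoint supports. Now $u=\sum_\xi\pi(\xi)\phi(x_\xi)$, where $\pi$ is a signed measure of total mass zero and total variation at most $2$. For each $\xi$, the vectors $\xi'$ whose support meets that of $\xi$ have $|\pi|$-measure $O(1/n)$. Since the total mass is zero, the fixed value can be subtracted in the double sum for $\|Pu\|_2^2$. This gives $\|Pu\|_2^2=O(\eta^4/n)$. By \eqref{5.3}, the contribution is $O(\eta^2)\,n\Lambda$.

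In both cases, $\T_0-\T_*\le p\lambda\Lambda\big(\mathrm{mc}+O(\eta)n\big)$.

\medskip
(III) \emph{Upper bound for $\T_*$.} Let $S$ be a maximum cut, and put
\[
t:=\begin{cases}(q-1)\gamma^{q-2}\tau,&p\le2,\\\tau^{q-1},&p>2.\end{cases}
\]
Then $t=o(1)$ and $t\tau=O(\Lambda)$. Obtain $w$ from $w_0$ by subtracting $t\zeta_S$ from the coordinates of degree one. The entries of $\zeta_S$ sum to zero and $\omega\eta=pn\tau$, so
\[
f_w(x_\xi)=1-t\omega\eta\langle\zeta_S,\xi\rangle=1-pn\,t\tau\langle\zeta_S,\xi\rangle .
\]
These values are positive for large $n$.

The average of $|\langle\zeta_S,\xi\rangle|$ over $\Xi$ is at most $2\Delta\|\zeta_S\|_1/d\le2\Delta\eta$. The positive examples thus contribute $O(\eta)n\Lambda$ to $\T(f_w)$. For the negative examples, bound the loss by $1+f_w(x_v)$ if $v\in S$, and by $2$ otherwise. Since $\sum_{v\in S}\langle\zeta_S,\xi_v\rangle=2\,\mathrm{mc}$, they contribute at most $2\lambda-2p\lambda t\tau\,\mathrm{mc}$. Finally,
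\[
h(w)-h(w_0)=\Lambda'\,\mathrm{mc},\qquad\Lambda':=\frac{|\gamma^{q-1}+t|^p+|\gamma^{q-1}-t|^p-2\gamma^q}p .
\]
For $p\le2$ we have $t/\gamma^{q-1}=o(1)$, so
\[
\Lambda'=(1+o(1))(p-1)\gamma^{2-q}t^2=(1+o(1))\,t\tau .
\]
For $p>2$ we have $\Lambda'=2t\tau/p$. In both cases, \eqref{5.3} gives $2t\tau-\Lambda'=(1+o(1))\Lambda$. Adding the three parts,
\[
\T_*\le\T(f_w)\le\T_0-p\lambda\Lambda\big(\mathrm{mc}-O(\eta)n\big).
\]
This completes the proof of \eqref{5.4}.

\medskip
(IV) \emph{Conclusion.} Take $\Delta$ and $\beta$ from Lemma \ref{L:cut}, and fix $\eta$ so that the error in \eqref{5.4} is at most $\beta n/2$. The Gaussian features satisfy Assumption \ref{A:comp}. Hence $\mu$, $\T_0$ and $\Lambda$ can be computed in polynomial time to any inverse polynomial accuracy. A value within $\eps$ of $\T_*$, where $\eps$ is a sufficiently small constant multiple of $n^{-1/\theta}$, therefore determines $\mathrm{mc}$ within $\beta n$.

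For this $\eps$, the time $(\mathsf S/\eps)^{O(\eps^{-\theta'})}$ equals $2^{O(n^{\theta'/\theta}\log n)}$, and any polynomial in $\mathsf S$ and $1/\eps$ is polynomially bounded in $n$. Both assertions now follow from Lemma \ref{L:cut}.
\end{proof}

\section{Final Remarks}\label{sec:6}

Under our assumptions and for fixed small $\lambda$, Theorems \ref{T:alg} and \ref{T:eth} answer the closing question of \cite{MWY} at the level of global minimization, with an exponent that is optimal under ETH. It was suggested there to reach $p=1$ through the spaces with $p>1$. For the Gaussian ramp loss SVM in this setting, $p=1$ turns out to be the only rational exponent that admits a fully polynomial additive approximation scheme, unless $\mathrm P=\mathrm{NP}$.

Algorithm \ref{alg} is an exhaustive search, and its cost grows quickly as $\lambda\to0$. It is not proposed as a practical replacement for the splitting method. We have not determined the best joint dependence on $\lambda$ and $\eps$. The lower bounds use growing dimension and particular losses, so smaller exponents may be possible in fixed dimension or for other individual losses.

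\end{document}
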